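# Preconditioning by quadratic representations in convex quadratic symmetric cone programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton system of an interior-point method for convex quadratic symmetric cone programming involves the inverse of $\mathcal H+\mathbf Q(w^{-1})$, where $\mathcal H$ is the Hessian of the objective and $w$ is the scaling element. For a linear objective this inverse is a single quadratic representation. We ask how well it can be approximated by a signed sum of $k$ quadratic representations. Let $\Lambda$ bound the norm of the scaled Hessian. When $\mathcal H=\mathbf Q(u)$ with $u$ in the cone, we determine the best worst-case condition number exactly; it is of order $(1+\Lambda)^{1/(2k)}$. Hence logarithmically many terms give a bounded condition number, without nondegeneracy or strict complementarity. As an application, the weighted nearest correlation matrix problem with such a Hessian is solved in $O(n^{\omega+1/2})$ real arithmetic operations, up to logarithmic factors, where $\omega$ is a matrix multiplication exponent. In contrast, when $\mathcal H$ is a multiplication operator $L(u)$ or a sum of two quadratic representations, a bounded condition number requires $\exp(\Omega(\Lambda^{1/10}))$ terms in the worst case over the data and the dimension.

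**Keywords.** symmetric cone programming, semidefinite least squares, inexact search direction, preconditioner, Zolotarev number, sign rank

## 1. Introduction

The aim of this paper is to find out when a quadratic term can be added to a symmetric cone program without making the interior-point iterations much more expensive.

Let $\mathcal J$ be a Euclidean Jordan algebra of rank $n$, with unit $e$, cone of squares $\mathcal K$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. Write $L(x)y=x\circ y$, and let $\mathbf Q(x)=2L(x)^2-L(x^2)$ be the quadratic representation. We study

$$(P)\qquad \min\ \tfrac12\langle x,\mathcal Hx\rangle+\langle c,x\rangle\quad\text{s.t.}\quad \mathcal Ax=b,\ \ x\in\mathcal K .$$

**Assumption 1.** The operator $\mathcal H$ is self-adjoint and positive semidefinite, and $\mathcal A:\mathcal J\to\mathbb R^m$ is surjective.

Li and Toh [9] proved a polynomial iteration bound for an inexact path-following method for (P), Algorithm IIPF. Each iteration solves approximately a system

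$$\mathcal B\Delta x-\mathcal A^T\Delta y+g=0,\qquad \mathcal A\Delta x=h,\qquad \mathcal B:=\mathcal H+\mathbf Q(w^{-1}),\tag{1}$$

where $w\succ0$ is the Nesterov–Todd (NT) scaling element. They single out the preconditioning of (1) as the main practical difficulty.

If $\mathcal H=0$, then $\mathcal B^{-1}=\mathbf Q(w)$, and the Schur complement $\mathcal A\mathbf Q(w)\mathcal A^T$ is cheap to assemble when $\mathcal A$ is sparse [5]. This structure is lost already when $\mathcal H$ is the identity. We therefore ask how well $\mathcal B^{-1}$ can be approximated by

$$\mathcal P=\sum_{l=1}^k\varepsilon_l\,\mathbf Q(v_l),\qquad \varepsilon_l=\pm1,\quad v_l\in\mathcal J.\tag{2}$$

Assembling $\mathcal A\mathcal P\mathcal A^T$ costs as much as $k$ Schur complements of a linear problem. We express the answer in terms of

$$\Lambda(w):=\|\mathbf Q(w^{1/2})\,\mathcal H\,\mathbf Q(w^{1/2})\|_2\le\|\mathcal H\|_2\|w\|_2^2,$$

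which typically grows like the reciprocal of the duality gap.

The closest earlier work is that of Toh, Tütüncü and Todd [14]. For semidefinite problems with $\mathcal H(X)=UXU$ they proposed two preconditioners of the form (2). One is a single Kronecker product, and the other is a short sum obtained from a low-rank approximation of a matrix $[1/(1+a_ia_j)]$. Toh [13] treated general $\mathcal H$ and obtained asymptotic eigenvalue bounds under nondegeneracy assumptions. To our knowledge, these constructions have no condition number bound that is uniform over problems and iterates, and the best possible performance of (2) has not been studied. Outside interior-point methods, Voet [15] computes approximate inverses of low Kronecker rank, and Z. Li [10] studies the optimality of a single Kronecker product.

We use two known results on scalar approximation. Zolotarev's extremal rational functions are a standard tool for Lyapunov equations [2, 16]. Moussa [11] proved that the associated skeleton decomposition is the best low-rank approximation of the Cauchy kernel in relative error. The scalar parts of Lemma 2 and Theorem 2 are forms of these results.

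Our results are as follows. The first three concern $\mathcal H=\mathbf Q(u)$ with $u\succeq0$.

- In a simple algebra, the best cone-preserving preconditioner is always a single quadratic representation (Theorem 1). Additional terms in (2) are therefore useless unless some are subtracted.
- Over all instances with $\Lambda(w)\le\Lambda$, the best condition number that $k$ terms can guarantee is an explicit number $\chi_k(\Lambda)$ of order $(1+\Lambda)^{1/(2k)}$ (Theorem 2). The lower bound places no restriction on the $v_l$.
- System (1) can be solved to the accuracy required in [9] with logarithmically many linear-type Schur complements and conjugate gradient steps (Theorem 3 and Corollary 1). For the weighted nearest correlation matrix problem [7], the same solver gives a total cost of $n^{\omega+1/2}$ up to logarithms (Corollary 2). The best earlier exponent known to us, with polylogarithmic dependence on the data and the accuracy, is $\omega+1$; it comes from a cutting-plane method [8] applied to the dual.
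- For $\mathcal H=L(u)$, and for $\mathcal H=\mathbf Q(u_1)+\mathbf Q(u_2)$, there are semidefinite instances on which $k$ terms leave a condition number $\Omega(\Lambda^{1/5}/\log^2(k+1))$ (Theorem 4).

Operation counts refer to exact real arithmetic, with unit cost for scalar elementary and elliptic functions. The number $\omega\in(2,3]$ is any exponent for which $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations.

Section 2 collects preliminaries. Section 3 finds the best preconditioners for $\mathcal H=\mathbf Q(u)$. Section 4 applies them to search directions and states Theorem 4, which is proved in section 5.

## 2. Euclidean Jordan algebras and Zolotarev functions

We need the following facts from [3, Chapters II–IV].

For $p\succ0$, the operator $\mathbf Q(p)$ maps $\mathcal K$ onto itself, and

$$\mathbf Q(\mathbf Q(p)x)=\mathbf Q(p)\mathbf Q(x)\mathbf Q(p),\qquad (\mathbf Q(p)x)^{-1}=\mathbf Q(p^{-1})x^{-1},\tag{3}$$

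where the second identity requires $x$ to be invertible.

A spectral decomposition $a=\sum_i a_ic_i$ gives an orthogonal Peirce decomposition $\mathcal J=\bigoplus_{i\le j}\mathcal J_{ij}$ with $\mathcal J_{ii}=\mathbb Rc_i$. For a real function $f$, the operator $\mathbf Q(f(a))$ acts on $\mathcal J_{ij}$ as multiplication by $f(a_i)f(a_j)$. If $\mathcal J$ is simple and $i<j$, then $\mathcal J_{ij}$ contains an element $d$ with $d^2=c_i+c_j$ and $c_i\circ d=c_j\circ d=d/2$.

A *preconditioner* is a self-adjoint positive definite operator $\mathcal P$ on $\mathcal J$. Its condition number is

$$\chi(\mathcal P):=\lambda_{\max}(\mathcal P\mathcal B)/\lambda_{\min}(\mathcal P\mathcal B).$$

After multiplying $\mathcal P$ by a positive scalar, we have

$$\mathcal B^{-1}\preceq\mathcal P\preceq\chi(\mathcal P)\,\mathcal B^{-1}.\tag{4}$$

Thus $\mathcal A\mathcal P\mathcal A^T$ approximates the Schur complement of (1) within the factor $\chi(\mathcal P)$, for every $\mathcal A$.

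On the algebra $\mathcal S^n$ of real symmetric matrices, $\|\cdot\|$ is the Frobenius norm. With $(C\circledast D)(X)=\frac12(CXD^T+DXC^T)$, we have $\mathbf Q(U)=U\circledast U$ and $L(U)=U\circledast I$. Our lower bounds on $\mathcal S^n$ hold for the class

$$\mathcal P=\sum_{l=1}^k\varepsilon_l\,G_l\circledast G_l,\qquad \varepsilon_l=\pm1,\quad G_l\in\mathbb R^{n\times n}.\tag{5}$$

It contains (2) and, by polarization, every sum of at most $k/2$ products $C\circledast D$.

Let $\mathsf K$ be the complete elliptic integral of the first kind. The Grötzsch function $\psi(r)=\frac\pi2\mathsf K(\sqrt{1-r^2})/\mathsf K(r)$ is a decreasing bijection from $(0,1)$ onto $(0,\infty)$. By [1, Chapter 5],

$$\ln\frac1r<\psi(r)<\ln\frac4r,\qquad \psi\Big(\frac{2\sqrt r}{1+r}\Big)=\frac{\psi(r)}2,\qquad \psi(r)\,\psi\Big(\frac{1-r}{1+r}\Big)=\frac{\pi^2}2.\tag{6}$$

For $\Lambda>0$, define $\chi_k=\chi_k(\Lambda)$ by

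$$\chi_1=\sqrt{1+\Lambda},\qquad \psi(1/\chi_k)=\psi(1/\chi_1)/k .$$

Then (6) gives

$$\tfrac14(1+\Lambda)^{1/(2k)}<\chi_k<\big(16(1+\Lambda)\big)^{1/(2k)},\qquad \chi_{2k}=\tfrac12\big(\chi_k^{1/2}+\chi_k^{-1/2}\big).\tag{7}$$

For $\Lambda=10^{12}$, the values of $\chi_1,\chi_2,\chi_4,\chi_8$ are about $10^6$, $500$, $11.2$ and $1.82$.

Given nodes $0\le\tau_1<\dots<\tau_k$, we write

$$\varphi(s)=\prod_{i=1}^k\frac{s-\tau_i}{1+\tau_is}.$$

**Lemma 1.** Let $\Lambda>0$ and $Z_k=(\chi_k-1)/(\chi_k+1)$. There are points $0=s_0<\tau_1<s_1<\dots<\tau_k<s_k=\sqrt\Lambda$ such that

$$\varphi^2\le Z_k\ \text{ on }[0,\sqrt\Lambda],\qquad \varphi(s_i)\varphi(s_j)=(-1)^{i+j}Z_k .$$

*Proof.* We recall Zolotarev's solution; see [11, section 3.1] and [2, (3.5)]. For $R>1$ let $\lambda'=\sqrt{1-R^{-4}}$ and

$$q(v)=R\operatorname{dn}\big((1-v)\mathsf K(\lambda'),\lambda'\big),\qquad 0\le v\le1 .$$

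The function $q$ increases from $1/R$ to $R$ and satisfies $q(v)q(1-v)=1$. Put $q_i=q((i-\frac12)/k)$. The maximum modulus $\sqrt{z_k}$ of $\prod_i(x-q_i)/(x+q_i)$ on $[1/R,R]$ is attained with alternating signs at $q(j/k)$, $j=0,\dots,k$. Moreover $\psi(z_k)=k\psi(z_1)$ and $z_1=(R-1)^2/(R+1)^2$.

Take $R=\sqrt\Lambda+\sqrt{1+\Lambda}$. Then $(1+z_1)/(1-z_1)=\chi_1$, so the last identity in (6) gives $z_k=Z_k$. The increasing map $s(x)=(Rx-1)/(R+x)$ sends $[1/R,R]$ onto $[0,\sqrt\Lambda]$, and

$$\frac{s(x)-s(x')}{1+s(x)s(x')}=\frac{x-x'}{1+xx'}.$$

Set $\tau_i=s(q_i)$ and $s_j=s(q(j/k))$. Since $q_iq_{k+1-i}=1$, we have $\prod_i(1+q_ix)=\prod_i(x+q_i)$. Hence $\varphi(s(x))=\prod_i(x-q_i)/(x+q_i)$, and the result follows. □

We shall also use Cauchy's determinant in the form

$$\det\Big[\frac1{1+s_it_j}\Big]_{i,j=1}^p=(-1)^{p(p-1)/2}\,\frac{\prod_{i<j}(s_j-s_i)(t_j-t_i)}{\prod_{i,j}(1+s_it_j)}.\tag{8}$$

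For strictly increasing nonnegative sequences it is nonzero, and its sign depends only on $p$.

## 3. The best preconditioners when $\mathcal H=\mathbf Q(u)$

In this section $\mathcal H=\mathbf Q(u)$ with $u\succeq0$, except in Lemma 3. Put $\mathcal R=\mathbf Q(w^{1/2})$ and $a=\mathcal Ru$, with eigenvalues $a_1\ge\dots\ge a_n\ge0$. By (3),

$$\mathcal R\mathcal B\mathcal R=\mathcal I+\mathbf Q(a),\qquad \Lambda(w)=a_1^2.\tag{9}$$

Fix nodes $0\le\tau_1<\dots<\tau_k$. By (8), the leading principal minors of $C=[1/(1+\tau_i\tau_j)]$ are nonzero. An $LDL^T$ factorization therefore gives $C^{-1}=\sum_{l=1}^k\varepsilon_lh_lh_l^T$ with $\varepsilon_l=\pm1$ and $h_l\in\mathbb R^k$. Define

$$\mathcal P_\tau=\sum_{l=1}^k\varepsilon_l\mathbf Q(v_l),\qquad v_l=\sum_{i=1}^k(h_l)_i\,(w^{-1}+\tau_iu)^{-1}.\tag{10}$$

**Lemma 2.** Suppose $\varphi(a_i)^2\le Z<1$ for all $i$. Then

$$(1-Z)\mathcal B^{-1}\preceq\mathcal P_\tau\preceq(1+Z)\mathcal B^{-1}.$$

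*Proof.* Let $f_l(s)=\sum_i(h_l)_i/(1+\tau_is)$ and $F(s,t)=\sum_l\varepsilon_lf_l(s)f_l(t)$. Border $C$ with a row for the point $s$ and a column for the point $t$. The Schur complement of $C$ in the bordered matrix is $1/(1+st)-F(s,t)$. It is also a ratio of two determinants (8). This gives

$$(1+st)F(s,t)=1-(-1)^k\varphi(s)\varphi(t).\tag{11}$$

By (3), $v_l=\mathcal Rf_l(a)$, and so $\mathcal R^{-1}\mathcal P_\tau\mathcal R^{-1}=\sum_l\varepsilon_l\mathbf Q(f_l(a))$. On $\mathcal J_{ij}$ this operator is the scalar $F(a_i,a_j)$, whereas $(\mathcal I+\mathbf Q(a))^{-1}$ is the scalar $1/(1+a_ia_j)$. The result follows from (9) and (11). □

We first show why negative signs are needed. Any sum (2) with only positive signs maps $\mathcal K$ into itself.

**Theorem 1.** Let $\mathcal J$ be simple of rank $n\ge2$, let $\mathcal H=\mathbf Q(u)$ with $u\succeq0$, and let $w\succ0$. The minimum of $\chi(\mathcal P)$ over all preconditioners with $\mathcal P(\mathcal K)\subseteq\mathcal K$ is

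$$\chi_+=\frac{\sqrt{(1+a_1^2)(1+a_n^2)}}{1+a_1a_n}.$$

It is attained by $\mathbf Q((w^{-1}+\tau u)^{-1})$ with $\tau=\tan\frac12(\arctan a_1+\arctan a_n)$.

*Proof.* Let $\vartheta=\arctan a_1-\arctan a_n<\pi/2$. For the single node $\tau$ we have $\varphi(s)=\tan(\arctan s-\arctan\tau)$. Lemma 2 applies with $Z=\tan^2(\vartheta/2)$, and $(1+Z)/(1-Z)=1/\cos\vartheta=\chi_+$.

Conversely, let $\mathcal P$ preserve $\mathcal K$ and satisfy (4). Then $\widehat{\mathcal P}=\mathcal R^{-1}\mathcal P\mathcal R^{-1}$ also preserves $\mathcal K$. Choose $d\in\mathcal J_{1n}$ with $d^2=c_1+c_n$, and let $y=tc_1+t^{-1}c_n$ with $t>0$. Since $(y\pm d)^2=(t+t^{-1})(y\pm d)$, both $y+d$ and $y-d$ lie in $\mathcal K$. Hence

$$0\le\langle y+d,\widehat{\mathcal P}(y-d)\rangle=\langle y,\widehat{\mathcal P}y\rangle-\langle d,\widehat{\mathcal P}d\rangle .$$

Together with (4) and (9), this gives

$$\frac2{1+a_1a_n}\le\chi(\mathcal P)\Big(\frac{t^2}{1+a_1^2}+\frac{t^{-2}}{1+a_n^2}\Big).$$

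Minimizing over $t$ yields $\chi(\mathcal P)\ge\chi_+$. □

**Remark.** Suppose each $a_i$ lies within a factor $c\ge1$ of $\tau$ or of $1/\tau$, where $\tau>1$, and that both cases occur. This is the pattern expected near a strictly complementary solution, with $\tau\to\infty$. In a simple algebra, Theorem 1 gives $\chi_+\ge\tau/(c+c^3)$. For the two nodes $1/\tau$ and $\tau$, however,

$$\varphi(s)=\frac{(s-\tau)(s-1/\tau)}{(s+\tau)(s+1/\tau)},\qquad |\varphi(a_i)|\le\frac{c-1}{c+1}.$$

By Lemma 2, a *difference of two* quadratic representations has condition number at most $(c+1/c)/2$, whatever the value of $\tau$.

The terms of a general operator (5) need not respect the Peirce decomposition. The next lemma handles this by selecting test matrices on which all cross terms vanish.

**Lemma 3.** Let $\mathcal B=\sum_jC_j\circledast D_j$ be positive definite on $\mathcal S^{N+qN'}$, where

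$$C_j=\operatorname{diag}(C_j',\,I_q\otimes C_j''),\qquad D_j=\operatorname{diag}(D_j',\,I_q\otimes D_j''),$$

with $C_j',D_j'\in\mathcal S^N$ and $C_j'',D_j''\in\mathcal S^{N'}$. On $\mathbb R^{N\times N'}$ define

$$\mathcal B_0(Y)=\tfrac12\sum_j(C_j'YD_j''+D_j'YC_j'').$$

Given $\xi_1,\dots,\xi_p\in\mathbb R^N$ and $\zeta_1,\dots,\zeta_p\in\mathbb R^{N'}$, put $K_{ij}=\langle\xi_i\zeta_j^T,\mathcal B_0^{-1}(\xi_i\zeta_j^T)\rangle$. If $q>kp^2$, then for every preconditioner of the form (5) there is a matrix $M$ of rank at most $k$ such that

$$K_{ij}\le M_{ij}\le\chi(\mathcal P)K_{ij}\qquad\text{for all }i,j.$$

*Proof.* Normalize $\mathcal P$ as in (4). For a unit vector $f\in\mathbb R^q$, define isometric embeddings $E\xi=(\xi;0)$ and $E'\zeta=(0;f\otimes\zeta)$. The $kp^2$ equations

$$(E\xi_i)^TG_l\,(E'\zeta_j)=0$$

are linear and homogeneous in $f$, so we can choose $f$ to satisfy all of them.

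The map $Y\mapsto(EYE'^T+E'Y^TE^T)/\sqrt2$ is an isometry that intertwines $\mathcal B_0$ and $\mathcal B$. In particular, $\mathcal B_0$ is positive definite. If $X_{ij}$ is the image of $\xi_i\zeta_j^T$, then $\langle X_{ij},\mathcal B^{-1}X_{ij}\rangle=K_{ij}$.

For $X=(\xi\zeta^T+\zeta\xi^T)/\sqrt2$ we have

$$\langle X,GXG^T\rangle=(\xi^TG\xi)(\zeta^TG\zeta)+(\xi^TG\zeta)(\zeta^TG\xi).$$

By the choice of $f$, it follows that

$$M_{ij}:=\langle X_{ij},\mathcal PX_{ij}\rangle=\sum_{l=1}^k\varepsilon_l\,(\xi_i^TE^TG_lE\xi_i)\,(\zeta_j^TE'^TG_lE'\zeta_j).$$

This matrix has rank at most $k$, and (4) gives the inequalities. □

**Theorem 2.** Let $k\ge1$ and $\Lambda>0$.

(a) In any Euclidean Jordan algebra, let $\mathcal H=\mathbf Q(u)$ with $u\succeq0$, and let $\Lambda(w)\le\Lambda$. The operator (10) with the nodes of Lemma 1 is a preconditioner with $\chi(\mathcal P_\tau)\le\chi_k(\Lambda)$.

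(b) Let $\mathcal J=\mathcal S^n$ with $n\ge(k+1)^4$, and let $\mathcal H=\mathbf Q(I)$ be the identity. For every $\chi'<\chi_k(\Lambda)$ there is $W\succ0$ with $\Lambda(W)=\Lambda$ such that every preconditioner of the form (5) has $\chi(\mathcal P)>\chi'$.

*Proof.* Part (a) follows from (9) and Lemmas 1 and 2.

For (b), take the points of Lemma 1 and let $K=[1/(1+s_is_j)]_{i,j=0}^k$. In this proof, inequalities and absolute values of matrices and vectors are entrywise. We first show that

$$M\text{ singular and }K\le M\le\chi K\quad\Longrightarrow\quad\chi\ge\chi_k.\tag{12}$$

This can be deduced from [11]; we include a short direct argument.

Let $D=\operatorname{diag}((-1)^i)$. By (8) and the cofactor formula, $|K^{-1}|=(-1)^kDK^{-1}D$. By (8) and Cramer's rule, the $k\times(k+1)$ matrix $[1/(1+\tau_is_j)]$ has a null vector $D\eta$ with $\eta>0$. This vector is also annihilated by $[F(s_i,s_j)]$, which equals $K-(-1)^kZ_kDKD$ by (11) and Lemma 1. Therefore

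$$\eta=Z_k\,|K^{-1}|K\eta .$$

Now let $M$ be as in (12). Put $M'=2M/(1+\chi)$ and $Z=(\chi-1)/(\chi+1)$, so that $|K-M'|\le ZK$. Choose a null vector $v$ of $M'$ with $\max_j|v_j|/\eta_j=1$. Since $v=K^{-1}(K-M')v$,

$$|v|\le Z|K^{-1}|K\eta=(Z/Z_k)\,\eta .$$

Thus $Z\ge Z_k$, which proves (12).

Let $0<\delta<s_1$, and put $s_0'=\delta$ and $s_i'=s_i$ for $i\ge1$. We apply Lemma 3 with

$$p=N'=k+1,\qquad q=kp^2+1,\qquad N=n-qN'\ge k+1 .$$

Let $W''=\operatorname{diag}(s_0',\dots,s_k')$, and obtain $W'\in\mathcal S^N$ from $W''$ by repeating its last diagonal entry. Set $W=\operatorname{diag}(W',I_q\otimes W'')$, so that $\Lambda(W)=\Lambda$. Take $\xi_i$ and $\zeta_i$ to be the unit vectors belonging to $s_i'$, divided by $\sqrt{s_i'}$.

The matrix in Lemma 3 is then $[1/(1+s_i's_j')]$, which lies between $K/(1+\delta\sqrt\Lambda)$ and $K$. Lemma 3 and (12) give $(1+\delta\sqrt\Lambda)\chi(\mathcal P)\ge\chi_k$. It remains to take $\delta$ small. □

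**Remark.** Every $w\succ0$ is the NT scaling element of a central point of some problem (P): take $x=\sqrt\mu\,w$ and $z=\sqrt\mu\,w^{-1}$, and choose $b$ and $c$ accordingly.

Knowledge of $\mathcal A$ does not help in the worst case. Append any positive definite diagonal block to $W$, and let $\mathcal A$ prescribe the entries of the original block. Then $\mathcal A\mathcal B^{-1}\mathcal A^T$ represents the original $\mathcal B^{-1}$, and $\mathcal A\mathcal P\mathcal A^T$ represents an operator of the form (5) on that block.

## 4. Computing inexact search directions

We now allow any Hessian for which we know $u\succeq0$ and $\kappa\ge1$ with

$$\mathbf Q(u)\preceq\mathcal H\preceq\kappa\,\mathbf Q(u).\tag{13}$$

The element $u$ may be singular or ill-conditioned. Every positive definite $\mathcal H$ satisfies (13) with $\kappa$ equal to its condition number.

**Algorithm SQR** (signed quadratic representations). The input is system (1), a positive number $\Lambda\ge\Lambda(w)$ and a tolerance $\delta\in(0,1)$.

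1. Set $k=\lceil2+\frac12\log_2(1+\Lambda)\rceil$. Let $\mathcal P=\mathcal P_\tau/(1-Z_k)$, with the nodes of Lemma 1.
2. Assemble and factorize $M=\mathcal A\mathcal P\mathcal A^T$.
3. Starting from $d_0=\mathcal P\mathcal A^TM^{-1}h$, apply $j=\lceil\sqrt{\kappa/2}\,\ln(4\kappa(1+\Lambda)/\delta)\rceil$ conjugate gradient steps, in the inner product $\langle\cdot,\mathcal P^{-1}\cdot\rangle$, to
$$\min\{\tfrac12\langle d,\mathcal Bd\rangle+\langle g,d\rangle:\ \mathcal Ad=h\}.$$
4. Return $\Delta x=d_j$ and $\Delta y=M^{-1}\mathcal A\mathcal P(\mathcal B\Delta x+g)$.

Step 3 is the projected conjugate gradient method [6]. Each of its steps needs a bounded number of products with $\mathcal B$, $\mathcal P$, $\mathcal A$, $\mathcal A^T$ and $M^{-1}$. Products with $\mathcal P^{-1}$ are not needed.

**Theorem 3.** Suppose Assumption 1 and (13) hold, and let $(\Delta x_*,\Delta y_*)$ solve (1). The output of Algorithm SQR satisfies $\mathcal A\Delta x=h$, and its residual $r=\mathcal B\Delta x-\mathcal A^T\Delta y+g$ satisfies

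$$\|\mathbf Q(w^{1/2})r\|\le\delta\,\|\mathbf Q(w^{-1/2})\Delta x_*\|.\tag{14}$$

Let $\ell=\ln(4\kappa(1+\Lambda)/\delta)$. If $\mathcal J=\mathcal S^n$ and the constraint matrices have $s$ nonzero entries in total, the algorithm uses $O(\sqrt\kappa\,\ell)$ evaluations of $\mathcal H$ and

$$O\big(m^\omega+\ell s^2+\ell^3+\sqrt\kappa\,\ell\,(\ell n^\omega+m^2+s)\big)$$

further operations.

*Proof.* Let $\mathcal B_u=\mathbf Q(u)+\mathbf Q(w^{-1})$. By (13), $\mathcal B_u\preceq\mathcal B\preceq\kappa\mathcal B_u$ and $\|\mathbf Q(w^{1/2})u\|_2^2\le\Lambda$. By (7), $\chi_k\le2$. Lemmas 1 and 2, applied to $\mathcal B_u$, give

$$\mathcal B^{-1}\preceq\mathcal P\preceq\chi\mathcal B^{-1},\qquad\chi:=2\kappa .$$

Write $\|d\|_{\mathcal B}^2=\langle d,\mathcal Bd\rangle$, and similarly for other operators. The vector $\Delta x_*-d_0$ is the $\mathcal P^{-1}$-orthogonal projection of $\Delta x_*$ onto $\ker\mathcal A$. Hence $\|\Delta x_*-d_0\|_{\mathcal B}\le\sqrt\chi\,\|\Delta x_*\|_{\mathcal B}$, and the standard conjugate gradient bound gives

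$$\|\Delta x-\Delta x_*\|_{\mathcal B}\le2\sqrt\chi\,\exp(-2j/\sqrt\chi)\,\|\Delta x_*\|_{\mathcal B}.$$

The choice of $\Delta y$ minimizes $\|r\|_{\mathcal P}$. Comparing it with $\Delta y_*$, we get

$$\|r\|_{\mathcal P}\le\|\mathcal B(\Delta x-\Delta x_*)\|_{\mathcal P}\le\sqrt\chi\,\|\Delta x-\Delta x_*\|_{\mathcal B}.$$

Finally, $\mathcal B\preceq(1+\Lambda)\mathbf Q(w^{-1})$, and therefore $\mathbf Q(w)\preceq(1+\Lambda)\mathcal P$. Combining these bounds,

$$\|\mathbf Q(w^{1/2})r\|\le2\chi(1+\Lambda)\exp(-2j/\sqrt\chi)\,\|\mathbf Q(w^{-1/2})\Delta x_*\|,$$

and (14) follows from the choice of $j$.

For the operation count, note that $k=O(\ell)$ and $j=O(\sqrt\kappa\,\ell)$. Forming the matrices $V_l$ in (10) costs $O(kn^\omega+k^2n^2+k^3)$. The entries $\operatorname{tr}(A_iV_lA_{i'}V_l)$ of $\mathcal A\mathbf Q(V_l)\mathcal A^T$ cost $O(s^2)$ in total for each $l$, by summing over pairs of nonzero entries. The factorization costs $O(m^\omega)$. Apart from $\mathcal H$, each conjugate gradient step costs $O(kn^\omega+m^2+s)$. □

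In the first corollary we use the notation of [9]. The initial point is $x_0=z_0=\rho e$, the current infeasibility parameter is $\theta$, and $\sigma$ is the current term of the error sequence. The parameters $\gamma,\gamma_d,\eta_1,\eta_2$ and $1-\gamma_d-\|\mathcal H\|_2\gamma_p$ are regarded as constants.

**Corollary 1.** Assume (13) and the hypotheses of [9, Theorem 3]. Let $\ell=\ln\big(2n\kappa(1+\|\mathcal H\|_2)/(\theta\sigma)\big)$. At every iterate of Algorithm IIPF, a direction meeting the accuracy conditions [9, (32)] can be computed from $O(\ell)$ matrices of the form $\mathcal A\mathbf Q(v)\mathcal A^T$, one $m\times m$ factorization and $O(\sqrt\kappa\,\ell)$ conjugate gradient steps.

*Proof.* Lemmas 6 and 11 of [9] give $\|\mathbf Q(w^{\pm1})\|_2=O(n^2/\theta^2)$. Lemma 20 of [9], with zero residuals, gives $\|\mathbf Q(w^{-1/2})\Delta x_*\|=O(n\rho)$.

Run Algorithm SQR with $\Lambda=1+\|\mathcal H\|_2\|w\|_2^2$, and recover $\Delta z$ from the linearized complementarity equation. The primal and complementarity residuals then vanish, and the only remaining condition is $\|r\|\le\eta_1\gamma_d\rho\theta\sigma$. By (14), $\|r\|=O(\delta n^2\rho/\theta)$. It suffices to let $\delta$ be a small constant multiple of $\theta^2\sigma/n^2$. □

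Theorem 3 applies to any $w\succ0$, so it can also be used in the classical short-step barrier method. The following problem includes the minimization of $\|U^{1/2}(X-G)U^{1/2}\|$ over correlation matrices $X$.

**Corollary 2.** Let $U,C\in\mathcal S^n$ with $U\succeq0$. Let $\epsilon\in(0,1)$ and $\ell=\ln\big(n(2+\|U\|+\|C\|)/\epsilon\big)$. A feasible point of

$$\min\{\tfrac12\langle X,UXU\rangle+\langle C,X\rangle:\ X_{ii}=1\ (i=1,\dots,n),\ X\succeq0\}$$

with objective value within $\epsilon$ of the optimum can be computed in $O(n^{\omega+1/2}\ell^4)$ operations.

*Proof.* We maintain a feasible $X\succ0$, a matrix $Z=UXU+C-\operatorname{Diag}(y)\succ0$ and a number $\mu>0$ with

$$\|X^{1/2}ZX^{1/2}/\mu-I\|\le0.1 .\tag{15}$$

These conditions hold for $X=I$, $\mu=1+10\|U^2+C\|$ and $y=-\mu\mathbf 1$.

Put $\mu_+=(1-0.1/\sqrt n)\mu$. Run Algorithm SQR with

$$w=X/\sqrt{\mu_+},\qquad g=Z-\mu_+X^{-1},\qquad h=0,\qquad\delta=0.1 .$$

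Since $\operatorname{tr}X=n$, we may take $\Lambda=1+n^2\|U\|^2/\mu_+$. Set $\Delta Z=U\Delta XU-\operatorname{Diag}(\Delta y)$ and take a full step, which preserves the linear equations.

Let $D_X=X^{-1/2}\Delta XX^{-1/2}$. Let $V$, $D_Z$ and $\hat r$ be the images of $Z$, $\Delta Z$ and $r$ under $\mathbf Q(X^{1/2})/\mu_+$. Then

$$D_X+D_Z=I-V+\hat r,\qquad\langle D_X,D_Z\rangle\ge0,\qquad\|I-V\|\le0.2/0.9<0.23 .$$

Consequently $\|D_X\|\le0.23+\|\hat r\|$. The same bound with $\hat r=0$ holds for the exact direction, so (14) gives $\|\hat r\|\le0.023$ and $\|D_X\|\le0.253$.

The scaled new iterates $I+D_X$ and $I-D_X+\hat r$ are thus positive definite. Their product is $I+N$, where

$$N=-D_X^2+(I+D_X)\hat r,\qquad \|N\|<0.1 .$$

The new left-hand side of (15) equals $(\operatorname{tr}N^2)^{1/2}\le\|N\|$, so (15) is preserved.

After $O(\sqrt n\,\ell)$ steps we have $\mu\le\epsilon/(2n)$, and the duality gap is $\langle X,Z\rangle\le1.1n\mu\le\epsilon$. By Theorem 3 with $m=s=n$ and $\kappa=1$, each step costs $O(\ell^2n^\omega+\ell^3)$. □

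One may hope to remove the dependence on $\kappa$ for other simple Hessians by using more terms. The first candidate is $L(U)$, which is the Hessian of $\frac12\|AX-B\|^2$ with $U=A^TA$. The next theorem shows that, in the worst case, even a number of terms polynomial in $\Lambda$ does not achieve this.

**Theorem 4.** For every $k\ge1$ there is $n=O(k^7\log(k+1))$ with the following property. For every $\alpha\ge1$ there are positive definite $U,W\in\mathcal S^n$ such that $\mathcal H=L(U)$ satisfies $\Lambda(W)\le\alpha^5$ and (13) with $\kappa=\alpha^3$, while every preconditioner of the form (5) has

$$\chi(\mathcal P)\ge\frac{10^{-5}\,\alpha}{\log_2^2(k+1)}.$$

The same holds with $\mathcal H=\mathbf Q(U_1)+\mathbf Q(U_2)$ for suitable $U_1,U_2\succ0$.

Take $\alpha=\Lambda^{1/5}$. A bounded condition number on all instances of either type with $\Lambda(W)\le\Lambda$ then requires $k\ge\exp(\Omega(\Lambda^{1/10}))$ as $\Lambda\to\infty$. For one quadratic representation, the corresponding number of terms is $\Theta(\log\Lambda)$, by Theorem 2 and (7). We do not know the best exponent of $\Lambda$ in Theorem 4.

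## 5. Proof of Theorem 4

We construct $\mathcal B$ so that certain diagonal entries of $\mathcal B^{-1}$ are large or small according to the parity of $x^Ty$, for $x,y\in\{0,1\}^t$. The construction is suggested by the fact that three flags of subspaces can encode arbitrary linear matrix equations, which is familiar from the representation theory of partially ordered sets [12]. We then apply the following result.

**Lemma 4** (Forster [4]). A real matrix indexed by $x,y\in\{0,1\}^t$, whose $(x,y)$ entry is nonzero and has sign $(-1)^{x^Ty}$, has rank at least $2^{t/2}$.

Let $t=\lfloor2\log_2(k+1)\rfloor+1$, so that

$$2^{t/2}>k+1,\qquad t\le3\log_2(k+1).\tag{16}$$

Let $S$ be the cyclic permutation matrix of order $t$ with $(SXS^T)_{ii}=X_{i+1,i+1}$, where indices are taken modulo $t$. Put $D_x=\operatorname{diag}(x)$. Let $\Pi=\frac14\mathbf 1\mathbf 1^T\otimes I_t$ be the orthogonal projector of $\mathbb R^{4t}$ onto the vectors with four equal blocks. Define the $t\times4t$ matrices

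$$A_x=[\,S,\ -I,\ 2D_x,\ I-2D_x-S\,],\qquad B_y=[\,S,\ I,\ D_y,\ 0\,](I-\Pi).$$

They satisfy $A_x\Pi=B_y\Pi=0$, $\|A_x\|_2^2\le10$ and $\|B_y\|_2^2\le3$. Since $I_4\otimes X$ commutes with $\Pi$,

$$A_x(I_4\otimes X)B_y^T=SXS^T-X+2D_xXD_y.\tag{17}$$

The $i$th diagonal entry of (17) is $X_{i+1,i+1}-(-1)^{x_iy_i}X_{ii}$.

Let $\Pi_x$ and $\Pi_y'$ be the orthogonal projectors onto the row spaces of $A_x$ and $B_y$. Both ranges are orthogonal to that of $\Pi$. For $Y\in\mathbb R^{4t\times4t}$, let $Y_d$ be its block diagonal part, with four blocks of order $t$. Set

$$\Phi_{xy}(Y)=\|Y-Y_d\|^2+\|(I-\Pi)Y\Pi\|^2+\|\Pi_xY\Pi_y'\|^2 .$$

Below, $Y_{11}$ denotes the top left scalar entry of $Y$.

**Lemma 5.**

(a) If $x^Ty$ is even, there is $Y$ with $\Phi_{xy}(Y)=0$, $Y_{11}=1$ and $\|Y\|^2=4t$.

(b) If $x^Ty$ is odd, then $Y_{11}^2\le484\,t\,\Phi_{xy}(Y)$ for every $Y$.

*Proof.* (a) Let $X$ be diagonal with $X_{11}=1$ and $X_{i+1,i+1}=(-1)^{x_iy_i}X_{ii}$. This is consistent around the cycle because $x^Ty$ is even. Then (17) vanishes, and $Y=I_4\otimes X$ has the required properties.

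(b) Let $\phi=\Phi_{xy}(Y)^{1/2}$, and let $X$ be the mean of the four diagonal blocks of $Y$. Each block in the $i$th block row of $(I-\Pi)Y_d\Pi$ is one quarter of the $i$th diagonal block of $Y_d-I_4\otimes X$. Hence

$$\|Y_d-I_4\otimes X\|=2\|(I-\Pi)Y_d\Pi\|\le4\phi,\qquad\|Y-I_4\otimes X\|\le5\phi .$$

It follows that $\|\Pi_x(I_4\otimes X)\Pi_y'\|\le6\phi$, so the matrix (17) has norm at most $6\sqrt{30}\,\phi$.

Since $x^Ty$ is odd, going once around the cycle expresses $2X_{11}$ as a signed sum of the $t$ diagonal entries of (17). Thus $|X_{11}|\le3\sqrt{30t}\,\phi$, and $|Y_{11}|\le|X_{11}|+5\phi\le22\sqrt t\,\phi$. □

We now penalize $\Phi_{xy}$ with only three Kronecker products. Let

$$\begin{aligned}
T&=\operatorname{diag}(\alpha^{-3/2},\alpha^{-1/2},\alpha^{1/2},\alpha^{3/2})\otimes I_t,\\
E_x&=\alpha^{-1}\Pi+(I-\Pi-\Pi_x)+\alpha\Pi_x,\\
E_y'&=\alpha\Pi+\Pi_y'+\alpha^{-1}(I-\Pi-\Pi_y'),
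\end{aligned}$$

and define the positive definite operator

$$\mathcal B_{xy}(Y)=\tfrac12\big(TYT^{-1}+T^{-1}YT\big)+E_xYE_y' .$$

**Lemma 6.** Let $K_{xy}=\langle e_1e_1^T,\mathcal B_{xy}^{-1}(e_1e_1^T)\rangle$. Then $K_{xy}\ge1/(8t)$ if $x^Ty$ is even, and $K_{xy}\le968\,t/\alpha$ if $x^Ty$ is odd.

*Proof.* The first part of $\mathcal B_{xy}$ multiplies the $(i,j)$ block of $Y$ by $\frac12(\alpha^{i-j}+\alpha^{j-i})$. This factor is $1$ on the diagonal and at least $\alpha/2$ elsewhere.

For the second part, number the projectors in $E_x$ and in $E_y'$ as $0,1,2$, in the order displayed. They split $Y$ into nine orthogonal pieces, and the piece $(i,j)$ is multiplied by $\alpha^{i-j}$. The pieces with $i>j$ make up exactly $(I-\Pi)Y\Pi$ and $\Pi_xY\Pi_y'$.

Therefore $\langle Y,\mathcal B_{xy}Y\rangle\ge\frac\alpha2\Phi_{xy}(Y)$ for all $Y$, and $\langle Y,\mathcal B_{xy}Y\rangle\le2\|Y\|^2$ whenever $\Phi_{xy}(Y)=0$. Since

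$$K_{xy}=\max_{Y\ne0}\frac{Y_{11}^2}{\langle Y,\mathcal B_{xy}Y\rangle},$$

the result follows from Lemma 5. □

*Proof of Theorem 4.* Put $N=4t\,2^t$, $q=k4^t+1$ and $n=(q+1)N$. Since $2^t\le2(k+1)^2$, we have $n=O(k^7\log(k+1))$. Let $\bar T=I_{2^t}\otimes T$ and

$$W^{-1}=\operatorname{diag}\Big(\bigoplus_xE_x,\ I_q\otimes\bigoplus_yE_y'\Big).$$

Consider the two Hessians

$$\begin{aligned}
\mathcal H_1&=\tfrac12\mathbf Q(V_1)+\tfrac12\mathbf Q(V_1^{-1}),&V_1&=\operatorname{diag}(\bar T,\ I_q\otimes\bar T^{-1}),\\
\mathcal H_2&=V_2\circledast V_2^{-1},&V_2&=\operatorname{diag}(\bar T,\ I_q\otimes\bar T).
\end{aligned}$$

Their eigenvalues have the form $\frac12(\lambda+\lambda^{-1})$ with $\alpha^{-3}\le\lambda\le\alpha^3$. Thus $\mathcal I\preceq\mathcal H_i\preceq\alpha^3\mathcal I$. Since $\|W\|_2\le\alpha$, we also have $\Lambda(W)\le\alpha^5$.

In both cases, the operator $\mathcal B_0$ of Lemma 3 acts on the $(x,y)$ block as $\mathcal B_{xy}$. Let $\xi_x$ and $\zeta_y$ be the first unit vectors of the blocks $x$ and $y$. For any preconditioner (5), Lemma 3 gives a matrix $M$ of rank at most $k$ with

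$$K_{xy}\le M_{xy}\le\chi(\mathcal P)K_{xy}.$$

Suppose $\chi(\mathcal P)<\alpha/(7744\,t^2)$. By Lemma 6, every entry of $M$ with $x^Ty$ odd is then smaller than every entry with $x^Ty$ even. Subtracting a suitable constant from all entries gives a matrix of rank at most $k+1$ with sign pattern $(-1)^{x^Ty}$. This contradicts Lemma 4 and (16). Hence

$$\chi(\mathcal P)\ge\frac{\alpha}{7744\,t^2}\ge\frac{10^{-5}\,\alpha}{\log_2^2(k+1)}.$$

For $\mathcal H_1$, this is the assertion about two quadratic representations.

To pass from $\mathcal H_2$ to a multiplication operator, let $\mathcal G=\mathbf Q(V_2^{1/2})$. Then

$$\mathcal G\big(\mathcal H_2+\mathbf Q(W^{-1})\big)\mathcal G=L(V_2^2)+\mathbf Q(\widetilde W^{-1}),\qquad\widetilde W=V_2^{-1/2}WV_2^{-1/2}.$$

The bounds on $\mathcal H_2$ become

$$\mathbf Q(V_2)\preceq L(V_2^2)\preceq\alpha^3\mathbf Q(V_2),\qquad L(V_2^2)\preceq\alpha^5\mathbf Q(\widetilde W^{-1}).$$

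If $\widetilde{\mathcal P}$ is a preconditioner of the form (5) for the new operator, then $\mathcal G\widetilde{\mathcal P}\mathcal G$ is one for the old operator, with the same $k$ and the same condition number. The theorem therefore holds with $U=V_2^2$ and the scaling element $\widetilde W$. □

## References

[1] G. D. Anderson, M. K. Vamanamurthy, and M. Vuorinen, *Conformal invariants, inequalities, and quasiconformal maps*, Wiley, New York, 1997.

[2] B. Beckermann and A. Townsend, *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 1227–1248; arXiv:1609.09494.

[3] J. Faraut and A. Korányi, *Analysis on symmetric cones*, Oxford University Press, New York, 1994.

[4] J. Forster, *A linear lower bound on the unbounded error probabilistic communication complexity*, J. Comput. System Sci., 65 (2002), pp. 612–625.

[5] K. Fujisawa, M. Kojima, and K. Nakata, *Exploiting sparsity in primal-dual interior-point methods for semidefinite programming*, Math. Program., 79 (1997), pp. 235–253.

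[6] N. I. M. Gould, M. E. Hribar, and J. Nocedal, *On the solution of equality constrained quadratic programming problems arising in optimization*, SIAM J. Sci. Comput., 23 (2001), pp. 1376–1395.

[7] N. J. Higham, *Computing the nearest correlation matrix—a problem from finance*, IMA J. Numer. Anal., 22 (2002), pp. 329–343.

[8] Y. T. Lee, A. Sidford, and S. C.-W. Wong, *A faster cutting plane method and its implications for combinatorial and convex optimization*, Proc. 56th IEEE Symposium on Foundations of Computer Science, 2015, pp. 1049–1065.

[9] L. Li and K.-C. Toh, *A polynomial-time inexact interior-point method for convex quadratic symmetric cone programming*, J. Math-for-Industry, 2 (2010), pp. 199–212.

[10] Z. Li, *Structured preconditioning in affine-invariant geometry: projection, certificates, and Kronecker separation*, arXiv:2607.12286, 2026.

[11] J. E. Moussa, *Minimax separation of the Cauchy kernel*, SIAM J. Numer. Anal., 58 (2020); arXiv:1909.06911.

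[12] L. A. Nazarova, *Partially ordered sets of infinite type*, Math. USSR-Izv., 9 (1975), pp. 911–938.

[13] K.-C. Toh, *An inexact primal-dual path following algorithm for convex quadratic SDP*, Math. Program., 112 (2008), pp. 221–254.

[14] K.-C. Toh, R. H. Tütüncü, and M. J. Todd, *Inexact primal-dual path-following algorithms for a special class of convex quadratic SDP and related problems*, Pac. J. Optim., 3 (2007), pp. 135–164.

[15] Y. Voet, *Preconditioning techniques for generalized Sylvester matrix equations*, arXiv:2307.07884, 2023.

[16] E. Wachspress, *The ADI model problem*, Springer, New York, 2013.
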